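\documentclass{article}
\usepackage[authoryear,sort]{natbib}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm,algorithmic}
\usepackage{hyperref}

\newcommand{\DS}{\texttt{DeepSqueeze}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\av}{\operatorname{av}}
\newcommand{\nm}[1]{[\![#1]\!]}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\title{Stable Averaging Rates for \DS:\\
Sign Compression Beats the Contraction Bound, Top-$k$ Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Decentralized training with error-compensated compression damps its gossip step by an \emph{averaging rate} $\eta$. The analysis of \DS{}, like later ones, requires $\eta=O(1-\alpha^2)$, where $\alpha$ is the worst-case relative error of the compressor. For scaled sign compression in dimension $N$, this means $\eta=O(1/N)$. We prove that this restriction is polynomially too strong. If the transmitted scale has relative error at most $\eps\le 1/2$, then \DS{} and CHOCO-SGD are stable on every fixed undirected network for all $\eta\le c/(\sqrt N+\eps^2N)$, where $c>0$ is universal. For $N^{-1/4}\le\eps\le1/2$ we give a matching divergent example, so the stability limit is $\Theta(1/(\eps^2N))$ in the worst case over networks and rounding rules. For Top-$k$ the limit is $\Theta(k/N)$, so there the original restriction has the right order. For smooth non-convex losses with bounded variance and heterogeneity, our stability bound lets CHOCO-SGD with scaled sign pay a factor $N+\sqrt N/\rho$ for compression and a spectral gap $\rho$, in place of $N/\rho$. Whether an exact scale permits $\eta\gg N^{-1/2}$ remains open.
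\end{abstract}

\section{Introduction}
A network of $n$ workers, each talking only to its neighbors, has to solve
\begin{equation}\label{eq:main}
\min_{\bm x\in\R^N}\quad f(\bm x)=\frac1n\sum_{i=1}^n f_i(\bm x),\qquad f_i(\bm x)=\E_{\xi\sim\mathcal D_i}F_i(\bm x;\xi),
\end{equation}
where only worker $i$ can sample from $\mathcal D_i$.

To save bandwidth, a worker that wants to send vectors $\bm z_0,\bm z_1,\dots$ can compress them and carry each error over to the next message:
\begin{equation}\label{eq:ec}
\bm v_t=\bm z_t+\bm\delta_{t-1},\qquad \bm q_t=C[\bm v_t],\qquad \bm\delta_t=\bm v_t-\bm q_t,\qquad \bm\delta_{-1}=0 .
\end{equation}
\citet{tang} brought this mechanism to decentralized training with \DS. They assume that $C$ is a contraction, $\E\|C[\bm v]-\bm v\|^2\le\alpha^2\|\bm v\|^2$ with $\alpha<1$, and damp the gossip step by an averaging rate
\begin{equation}\label{eq:old}
\eta\le\min\Big\{\frac12,\frac{\alpha^{-2/3}-1}{4}\Big\}=O(1-\alpha^2).
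\end{equation}
They read \eqref{eq:old} as a trade-off: shorter messages force slower averaging, and hence more iterations. This raises a question: \emph{for standard compressors, how far above \eqref{eq:old} can the averaging rate go before the iterates blow up?}

The answer is not a function of $\alpha$. Top-$1$ and scaled sign both have $\alpha^2=1-1/N$, yet their limits differ by a factor of order at least $\sqrt N$.

\paragraph{Our Contribution:}
The network is fixed and undirected. We call a method \emph{stable} if its iterates have bounded time-averaged squared norm whenever only finitely many gradients are nonzero. The first three results hold for both \DS{} and CHOCO-SGD \citep{choco1}.
\begin{itemize}
\item Scaled sign with relative scale error at most $\eps\le1/2$ is stable for $\eta\le c/(\sqrt N+\eps^2N)$, with $c$ independent of the network. The standard compressor ($\eps=0$) thus allows $\eta$ of order $N^{-1/2}$. No density assumption on the gradients is needed.
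\item For $N^{-1/4}\le\eps\le1/2$ this is optimal up to a constant, in the worst case over networks and rounding rules. We have no matching lower bound for smaller $\eps$.
\item Top-$k$ can diverge on two workers at every $\eta\in(2/\lfloor N/k\rfloor,1/2]$. So for Top-$k$, \eqref{eq:old} can be improved only by a constant factor.
\item Under smoothness and bounded variance and heterogeneity, CHOCO-SGD with scaled sign reaches linear speedup after $O(n^3(N+\sqrt N/\rho)^4)$ iterations. The best earlier bound we know for one gossip round per iteration is $O(n^3N^4/\rho^4)$. It is due to \citet{cedef}, whose method does not need bounded heterogeneity.
\end{itemize}
Our constants are not optimized. The results concern orders of growth and are not tuning advice.

\paragraph{Notations and definitions}
\begin{itemize}
\item $\|\cdot\|$ and $\ip{\cdot}{\cdot}$ are Euclidean for vectors and Frobenius for matrices.
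\item Sequences vanish at negative times, and $\|Y\|_{[T]}^2:=\sum_{0\le t<T}\|Y_t\|^2$ for $T\le\infty$.
\item $W\in\R^{n\times n}$ is symmetric and doubly stochastic, and $\rho:=1-\lambda_2(W)$.
\item $\Pi:=I-\bm 1\bm 1^\top/n$, and $f^*$ is the optimal value of \eqref{eq:main}.
\item $\lesssim$ and $\asymp$ hide universal constants.
\end{itemize}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:alg} recalls the algorithms. Section~\ref{sec:theory} gives the guarantees and Section~\ref{sec:ex} the divergent examples. All proofs are in the supplementary material.

\section{Related Work}\label{sec:rel}
\subsection{Compressed Decentralized Learning}
\citet{lian} proved linear speedup for uncompressed decentralized SGD on non-convex losses, and we reuse their descent argument. Methods that accept any contractive compressor include CHOCO-SGD \citep{choco1,choco2}, \DS{} \citep{tang}, MoTEF \citep{motef} and CED-EF \citep{cedef}. In each analysis the consensus step size is proportional to $1-\alpha^2$ as $\alpha\to1$. The view of CHOCO-SGD as error compensation on model increments is due to \citet{choco2}. Methods with several gossip rounds per gradient step \citep{hashemi} are outside our comparison.

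\subsection{Error-Compensated SGD}
Error compensation entered distributed training with 1-bit SGD \citep{seide}. It was analyzed for Top-$k$ by \citet{stich} and for scaled sign by \citet{karimireddy}. The latter improve on $\alpha^2=1-1/N$ when the compensated vectors $\bm v_t$ are dense. We allow them to be arbitrarily sparse. A random rotation before taking signs \citep{drive} removes the dimension from $\alpha$ by changing the compressor, whereas we study the unrotated one.

\subsection{Lower Bounds and Counterexamples}
\citet{beznosikov} show that Top-$1$ can diverge without error compensation. \citet{huang} and \citet{thomsen} give lower bounds and tight analyses for classes of compressors in centralized training. We are not aware of earlier matching bounds on the averaging rate for Top-$k$ or sign compression.

\subsection{Passivity in Feedback Systems}
Our stability proof follows the classical passivity method \citep{zames,willems}: a feedback loop is stable if its parts dissipate energy. Replacing a chattering relay by an effective output is an idea from sliding-mode control \citep{utkin}, and our sign counterexample is a form of parametric resonance. The new ingredient is a passivity inequality for \eqref{eq:ec}, in which all $N$ relays share one state-dependent amplitude.

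\section{Algorithm}\label{sec:alg}
\begin{algorithm}[t]
\caption{\DS{} and CHOCO-SGD on worker $i$}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} learning rate $\gamma>0$, averaging rate $\eta\in(0,1/2]$, and $\bm x^{(i)}_0=\bm\delta^{(i)}_{-1}=\hat{\bm x}^{(i)}_{-1}=0$.
\FOR{$t=0,\dots,T-1$}
\STATE Draw a stochastic gradient $\bm g_t^{(i)}$ at $\bm x_t^{(i)}$ and set $\bm x_{t+1/2}^{(i)}=\bm x_t^{(i)}-\gamma\bm g_t^{(i)}$.
\STATE Set $\bm z_t^{(i)}=\bm x_{t+1/2}^{(i)}$ (\DS) or $\bm z_t^{(i)}=\bm x_{t+1/2}^{(i)}-\bm x_{t-1/2}^{(i)}$ (CHOCO-SGD).
\STATE Compute $\bm q_t^{(i)}$ and $\bm\delta_t^{(i)}$ by \eqref{eq:ec}, and exchange $\bm q_t^{(i)}$ with the neighbors.
\STATE Set $\hat{\bm x}_t^{(j)}=\bm q_t^{(j)}$ (\DS) or $\hat{\bm x}_t^{(j)}=\hat{\bm x}_{t-1}^{(j)}+\bm q_t^{(j)}$ (CHOCO-SGD).
\STATE Set $\bm x_{t+1}^{(i)}=\bm x_{t+1/2}^{(i)}+\eta\sum_j(W_{ij}-I_{ij})\hat{\bm x}_t^{(j)}$.
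\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} lists both methods, unmodified. \DS{} feeds the model into \eqref{eq:ec}, and CHOCO-SGD feeds its increments. We consider two kinds of compressors.
\begin{enumerate}
\item \textbf{Top-$k$:} keep $k$ entries of largest magnitude and set the others to zero. Here $\alpha^2=1-k/N$.
\item \textbf{$\eps$-accurate scaled sign:} for $0\le\eps\le1/2$, the class $\mathcal S_\eps$ consists of all maps
\[
C[\bm v]=s(\bm v)\sgn(\bm v)\qquad\text{with}\qquad \Big|s(\bm v)-\frac{\|\bm v\|_1}{N}\Big|\le\eps\,\frac{\|\bm v\|_1}{N}.
\]
Zero entries may receive either sign $\pm1$. The case $\eps=0$ is the compressor of \citet{karimireddy}, and $\eps>0$ covers a scale sent in low precision.
\end{enumerate}
For $C\in\mathcal S_\eps$,
\begin{equation}\label{eq:alpha}
\|\bm v-C[\bm v]\|^2=\|\bm v\|^2-\frac{\|\bm v\|_1^2}{N}+N\Big(s(\bm v)-\frac{\|\bm v\|_1}{N}\Big)^2\le\Big(1-\frac{1-\eps^2}{N}\Big)\|\bm v\|^2 .
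\end{equation}
A coordinate vector shows that $1-\alpha^2\le1/N$. So $1-\alpha^2\asymp1/N$ for every member of every class $\mathcal S_\eps$.

\section{Theoretical Analysis}\label{sec:theory}
We write both algorithms as one feedback loop, explain what contraction misses, and state the guarantees.

\subsection{Mathematical formulation}
Let $X_t,G_t,Z_t,Q_t,\Delta_t\in\R^{N\times n}$ have columns $\bm x_t^{(i)},\bm g_t^{(i)},\bm z_t^{(i)},\bm q_t^{(i)},\bm\delta_t^{(i)}$. Put $\overline{\bm x}_t=X_t\bm1/n$ and $M=\eta(I-W)$, so that $0\preceq M\preceq2\eta I\preceq I$. Both algorithms satisfy
\begin{equation}\label{eq:loop}
Z_t=Y_t-\sum_{l<t}Q_lM,\qquad
Y_t=\begin{cases}-\gamma\sum_{l\le t}G_l&\text{(\DS)},\\ -\gamma G_t&\text{(CHOCO-SGD)}.\end{cases}
\end{equation}
Let $X^\circ$ and $Z^\circ$ be the sequences obtained from the same $G_t$ without compression. In both cases
\[
X^\circ_{t+1}=(X_t^\circ-\gamma G_t)(I-M).
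\]

An algorithm is \emph{stable} for given $(W,C,\eta)$ if $\sup_T\frac1T\|X\|_{[T]}^2<\infty$ for every sequence $G$ with finitely many nonzero terms. For a class $\mathcal C$ of compressors, its \emph{stability limit} is
\[
\eta^*(\mathcal C):=\sup\{\eta_0\le1/2:\ \text{it is stable for all $W$, all $C\in\mathcal C$ and all $\eta\le\eta_0$}\}.
\]

\subsection{Why scaled sign is better}
The following picture is only intuition. Once the gradients stop, \eqref{eq:ec} and \eqref{eq:loop} describe a damped oscillator with position $\bm v$, velocity $\bm z$ and restoring force $C[\bm v]$. When $\bm v$ has one large entry, sign compression gives it frequency about $\sqrt{\eta/N}$ and damping about $1/N$. A relative error $\eps$ in the force can add energy at rate $\eps\sqrt{\eta/N}$. This beats the damping once $\eta\gg1/(\eps^2N)$.

A contraction argument treats the force as uncertain by a constant factor, so it stops at $\eta\asymp1/N$. The exact scaled sign, however, is a subgradient of $\|\bm v\|_1^2/(2N)$, and a conservative force does no work around a cycle. The difficulty lies in the other $N-1$ coordinates. They keep changing sign, they carry nearly all of $\|\bm q_t\|^2$, and they make up half of $\|\bm v_t\|_1$. Our key lemma (Lemma~\ref{lem:key}) separates this chattering from the effective force.

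\begin{theorem}\label{thm:stable}
Let $0\le\eps\le1/2$, $C\in\mathcal S_\eps$, and
\[
\eta\le\frac{c_0}{\sqrt N+\eps^2N},\qquad c_0:=10^{-8}.
\]
For every symmetric doubly stochastic $W$, every sequence $G$ and every finite $T$,
\begin{align*}
\|X-X^\circ\|_{[T]}&\lesssim\eta N(1+\eta N)\,\|X^\circ-\gamma G\|_{[T]}&&\text{for \DS},\\
\|X-X^\circ\|_{[T]}&\lesssim N\gamma\,\|G\|_{[T]}&&\text{for CHOCO-SGD}.
\end{align*}
In particular, both algorithms are stable.
\end{theorem}

To obtain a convergence rate we use the conditions that \citet{tang} place on the losses.

\begin{assumption}\label{ass}
The following hold.
\begin{enumerate}
\item \textbf{Smoothness:} each $\nabla f_i$ is $L$-Lipschitz, and $f(0)-f^*\le F$ for some $F>0$.
\item \textbf{Spectral gap:} $\rho>0$.
\item \textbf{Bounded variance:} samples are independent across workers and iterations, and each stochastic gradient is unbiased with variance at most $\sigma^2$.
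\item \textbf{Bounded heterogeneity:} $\frac1n\sum_i\|\nabla f_i(\bm x)-\nabla f(\bm x)\|^2\le\zeta^2$ for all $\bm x$.
\end{enumerate}
\end{assumption}

\begin{corollary}\label{cor:rate}
Let Assumption~\ref{ass} hold and let $C\in\mathcal S_\eps$ with $\eps\le\min\{1/2,N^{-1/4}\}$. Put
\[
\tau=N+\frac{\sqrt N}{\rho},\qquad \nu=\tau\zeta+(N+\sqrt\tau)\sigma .
\]
Take $\eta=c_0/(2\sqrt N)$ and $1/\gamma=C_0L\tau+\sigma\sqrt{LT/(nF)}+(L^2\nu^2T/F)^{1/3}$, where $C_0$ is a large universal constant. Then CHOCO-SGD satisfies
\[
\frac1T\sum_{t<T}\E\|\nabla f(\overline{\bm x}_t)\|^2\lesssim\sigma\sqrt{\frac{LF}{nT}}+\Big(\frac{LF\nu}{T}\Big)^{2/3}+\frac{LF\tau}{T}.
\]
\end{corollary}

Three comments are in order.

\textbf{Linear speedup.} Treat $L,F,\zeta$ and $\sigma>0$ as constants. The term of order $1/\sqrt{nT}$ dominates once $T\gtrsim n^3\tau^4$.

\textbf{Comparison with contraction analyses.} With $1-\alpha^2=1/N$, the transient times collected in \citet[Table~1]{cedef} are $n^3N^4/\rho^8$ for CHOCO-SGD, $n^3N^4/\rho^{10}$ for MoTEF and $n^3N^4/\rho^4$ for CED-EF. Ours is smaller than the last by a factor of order $\min\{N^2,\rho^{-4}\}$. Those results cover all contractive compressors, and the last two allow unbounded heterogeneity.

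\textbf{The mean model in \DS.} \DS{} compresses the model itself, so our bound for it involves all of $X^\circ$, including the mean over workers. \citet[Lemma~4]{tang} remove the mean by applying the contraction inequality after mixing the columns of different workers. That step does not follow from a per-worker bound, and we do not use their theorem. For \DS{} we claim the bound of Theorem~\ref{thm:stable}, not the rate of Corollary~\ref{cor:rate}.

\section{Divergent Examples}\label{sec:ex}
\subsection{Setup}
Suppose that $W\bm\chi=\lambda\bm\chi$ for some $\bm\chi\in\{\pm1\}^n$ and $\lambda<1$, and put $\mu=\eta(1-\lambda)\le1$. Two workers with $W=\bm1\bm1^\top/2$ qualify, with $\mu=\eta$. So does every even ring with equal edge weights. We say that an algorithm \emph{diverges} if some $G$ with finitely many nonzero terms makes the consensus error $\|X\Pi\|_{[T]}$ grow exponentially in $T$.

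\subsection{Divergence Thresholds}
\begin{theorem}\label{thm:topk}
For $W$ as above, if $\mu>2/\lfloor N/k\rfloor$, then both algorithms diverge with Top-$k$.
\end{theorem}

\begin{theorem}\label{thm:sign}
There are universal constants $c_1,C_1>0$ with the following property. Let $W$ be as above, $0<\eps\le1/2$, and
\[
\frac{C_1}{\eps^2N}\le\mu\le c_1\eps .
\]
Then each of the two algorithms diverges with some deterministic $C\in\mathcal S_\eps$. The map $C$ may depend on $\mu$ and on the algorithm, but it is the same for all workers and iterations.
\end{theorem}

\begin{corollary}\label{cor:limit}
For both algorithms,
\[
\eta^*(\text{\rm Top-}k)\asymp\frac kN,\qquad
\eta^*(\mathcal S_\eps)\asymp\frac1{\eps^2N}\quad\text{for }N^{-1/4}\le\eps\le\frac12,\qquad
\eta^*(\mathcal S_0)\gtrsim\frac1{\sqrt N}.
\]
\end{corollary}

\textbf{Precision of the scale.} In the stated range of $\eps$, reducing the error of one scalar per message raises the stability limit quadratically, although $1-\alpha^2$ changes by at most a factor $4/3$. The rounding in Theorem~\ref{thm:sign} is adversarial. We do not claim that round-to-nearest attains this worst case.

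\textbf{Divergence under Assumption~\ref{ass}.} The examples can be produced by stochastic gradients. Take $F_i(\bm x;\xi)=\ip{\xi}{\bm x}$. Let $\xi=0$ with probability $1-p$, and otherwise let $\xi$ be uniform on the finitely many gradient vectors of the example and their negatives. Then $f_i\equiv0$ and Assumption~\ref{ass} holds on a connected network. The run follows the example for $T$ steps with probability at least $c(1-p)^{nT}$, where $c>0$ does not depend on $T$. For small $p$, the expected squared consensus error therefore grows exponentially.

\section{Conclusion}
The condition $\eta=O(1-\alpha^2)$ of \DS{} is necessary for worst-case stability with Top-$k$, but is loose by at least a factor of order $\sqrt N$ for scaled sign. When the scale is accurate to $\eps\in[N^{-1/4},1/2]$, the worst-case limit is $\Theta(1/(\eps^2N))$. The order of $\eta^*(\mathcal S_\eps)$ for smaller $\eps$, including the exact scale, is not determined here.

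\newpage
\begin{center}\LARGE Supplementary Material\end{center}

\section*{Preliminaries}
We use three elementary facts.
\begin{itemize}
\item \textbf{Linear estimates.} Put $D=Z-Z^\circ$. Since $Q_t=Z_t-\Delta_t+\Delta_{t-1}$, equation \eqref{eq:loop} gives
\[
D_{t+1}=D_t(I-M)+(\Delta_t-\Delta_{t-1})M,\qquad D_0=0 .
\]
On an eigenspace of $M$ with eigenvalue $\mu\in[0,2\eta]$, this reads
\begin{equation}\label{eq:kernel}
D_{t+1}=\mu\Delta_t-\sum_{l<t}\mu^2(1-\mu)^{t-1-l}\Delta_l .
\end{equation}
The coefficients have absolute sum at most $2\mu$. For \DS, $X-X^\circ=D$. For CHOCO-SGD, $X_{t+1}=(X_t-\gamma G_t)(I-M)+\Delta_tM$, so $X-X^\circ$ is a convolution of $\Delta$ with coefficients $\mu(1-\mu)^l$, whose sum is at most $1$. Young's convolution inequality yields
\begin{equation}\label{eq:lin}
\|D\|_{[T]}\le4\eta\|\Delta\|_{[T]},\qquad
\|X-X^\circ\|_{[T]}\le\begin{cases}4\eta\|\Delta\|_{[T]}&\text{(\DS)},\\ \|\Delta\|_{[T]}&\text{(CHOCO-SGD)}.\end{cases}
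\end{equation}
Also, $Z^\circ=X^\circ-\gamma G$ for \DS. For CHOCO-SGD, $Z_t^\circ=-\gamma G_t+\gamma\sum_{l<t}G_lM(I-M)^{t-1-l}$, so $\|Z^\circ\|_{[T]}\le2\gamma\|G\|_{[T]}$. If $G$ has finitely many nonzero terms, then $X^\circ$ and $Z^\circ$ are bounded.

\item \textbf{The contraction bound.} Suppose that $\|C[\bm v]-\bm v\|\le\alpha\|\bm v\|$ for all $\bm v$, with $\alpha<1$. Then
\[
\|\Delta\|_{[T]}\le\alpha\big(\|\Delta\|_{[T]}+\|Z^\circ\|_{[T]}+4\eta\|\Delta\|_{[T]}\big).
\]
Hence
\begin{equation}\label{eq:small}
\eta\le\frac{1-\alpha}{8}\quad\Longrightarrow\quad\|\Delta\|_{[T]}\le\frac{2}{1-\alpha}\|Z^\circ\|_{[T]},
\end{equation}
and in this range both algorithms are stable.

\item \textbf{Energy of the network.} For any matrices $P_t\in\R^{N\times n}$, with $R_t=\sum_{l\le t}P_l$,
\begin{equation}\label{eq:net}
-\sum_{t<T}\ip{R_{t-1}M}{P_t}=\frac12\sum_{t<T}\ip{P_tM}{P_t}-\frac12\ip{R_{T-1}M}{R_{T-1}}\le\eta\|P\|_{[T]}^2 .
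\end{equation}
\end{itemize}

\section*{Proof of Lemma~\ref{lem:key}}
The key lemma concerns one worker and an arbitrary input. It replaces the messages $\bm q$ by effective messages $\bm p$ that correlate positively with the input. The partial sums of $\bm p$ and $\bm q$ differ by a sequence $\bm e$. The bound on $\bm e$ has the factor $K\asymp\sqrt N+\eps^2N$, whereas the bound on $\bm\delta$ has the factor $N$.

\begin{lemma}\label{lem:key}
Let $\eps\le1/200$, $C\in\mathcal S_\eps$ and $K=10^3\sqrt N+10^6(1+\eps^2N)$. Run \eqref{eq:ec} on a sequence $\bm z$ with finitely many nonzero terms. There is a square-summable sequence $\bm e$, with $\bm e_{-1}=0$, such that $\bm p_t:=\bm q_t+\bm e_t-\bm e_{t-1}$ satisfies
\[
\sum_{t\ge0}\ip{\bm z_t}{\bm p_t}\ge\frac15\|\bm p\|_{[\infty]}^2,\qquad
\|\bm e\|_{[\infty]}\le K\|\bm p\|_{[\infty]},\qquad
\|\bm\delta\|_{[\infty]}\lesssim N\|\bm p\|_{[\infty]} .
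\]
\end{lemma}

The proof clips $\bm v_t$ at a carefully chosen height, and calls the mean mass above that height $a_t$. The work done on this mass would telescope if the scale $s_t$ were equal to $a_t+a_{t-1}$. Step~2 bounds the loss in terms of the defect $s_t-a_t-a_{t-1}$. Steps~3 and~4 bound the defect by an energy balance for the clipped part.

\begin{proof}
Operations on vectors are coordinatewise. Write $\av(\bm y)=\frac1N\sum_jy_j$. For a vector sequence put $\nm{\bm y}^2=\sum_{t\ge0}\av(\bm y_t^2)$, and for a scalar sequence put $\nm{a}^2=\sum_{t\ge0}a_t^2$. By \eqref{eq:alpha}, $\bm v_t$ decays geometrically once the input stops. So all sums below converge, and telescoping leaves no boundary terms.

\medskip\noindent\emph{Step 1: construction.}
Let $s_t=s(\bm v_t)$ and $d_t=s_t-\av|\bm v_t|$. Then $|d_t|\le2\eps s_t$ and $\av|\bm v_t|\le2s_t$. Let $a_t\ge0$ solve
\[
a_t=\av\big[(|\bm v_t|-2s_t-Ka_t)_+\big].
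\]
There is exactly one solution, because the right side is continuous, nonnegative and nonincreasing in $a_t$. Define
\[
h_t=s_t+Ka_t,\qquad
\bm y_t=\sgn(\bm v_t)\min\{|\bm v_t|,\,s_t+h_t\},\qquad
\bm r_t=\bm v_t-\bm y_t,\qquad
\bm e_t=\bm y_t-\bm q_t .
\]
Then $\av|\bm r_t|=a_t$ and $\bm\delta_t=\bm r_t+\bm e_t$. Moreover,
\begin{equation}\label{eq:basic}
\bm e_t=\sgn(\bm v_t)(|\bm y_t|-s_t),\qquad |\bm e_t|\le h_t,\qquad
\bm p_t=\bm y_t-\bm e_{t-1},\qquad
\bm z_t=\bm p_t+\bm r_t-\bm r_{t-1}.
\end{equation}
We also set
\[
m_t=\av\big[(|\bm y_t|-s_t)_+\big],\qquad w_t=s_t-a_t-a_{t-1},\qquad
S=\nm{s},\qquad P=\nm{\bm p},\qquad A=\Big(\sum_ta_tm_t\Big)^{1/2}.
\]
The vector $(|\bm y_t|-2s_t)_+$ has entries at most $Ka_t$ and mean at most $m_t$. So its mean square is at most $Ka_tm_t$. Since $|\bm y_t|\le2s_t+(|\bm y_t|-2s_t)_+$ and $|\bm e_t|\le s_t+(|\bm y_t|-2s_t)_+$, we get
\begin{equation}\label{eq:ye}
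\nm{\bm y}\le2S+\sqrt KA,\qquad \nm{\bm e}\le S+\sqrt KA .
\end{equation}
If $a_t>0$, at least one coordinate is clipped, so $m_t\ge h_t/N\ge Ka_t/N$. Therefore
\begin{equation}\label{eq:a}
\nm{a}\le\sqrt{N/K}\,A .
\end{equation}

\medskip\noindent\emph{Step 2: the work inequality.}
Put $\tilde s_t=s_t+h_t-h_{t-1}$. On a coordinate where $\bm r_t\ne0$, we have $\bm y_t=(s_t+h_t)\sgn(\bm r_t)$ and $|\bm e_{t-1}|\le h_{t-1}$. So $\sgn(\bm r_t)\bm p_t\ge\tilde s_t$ there. On a coordinate where $\bm r_{t-1}\ne0$, we have $\bm e_{t-1}=h_{t-1}\sgn(\bm r_{t-1})$ and $|\bm y_t|\le s_t+h_t$. So $\sgn(\bm r_{t-1})\bm p_t\le\tilde s_t$ there. Thus, on every coordinate,
\[
\bm p_t(\bm r_t-\bm r_{t-1})\ge\tilde s_t\big(|\bm r_t|-|\bm r_{t-1}|\big).
\]
Write $\dot a_t=a_t-a_{t-1}$. Averaging and using \eqref{eq:basic} gives $\av(\bm z_t\bm p_t)\ge\av(\bm p_t^2)+\tilde s_t\dot a_t$. Next,
\[
\tilde s_t=2s_t-s_{t-1}+K\dot a_t=(a_t+a_{t-1})+(\dot a_t+\dot a_{t-1})+K\dot a_t+(2w_t-w_{t-1}).
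\]
We have $\sum_t(a_t+a_{t-1})\dot a_t=0$ by telescoping, and $\sum_t(\dot a_t+\dot a_{t-1})\dot a_t\ge0$ by Cauchy--Schwarz. Hence
\begin{equation}\label{eq:work}
\sum_t\av(\bm z_t\bm p_t)\ge P^2+K\nm{\dot a}^2-3\nm{w}\nm{\dot a}\ge P^2-\frac{9\nm{w}^2}{4K}.
\end{equation}

\medskip\noindent\emph{Step 3: energy balance for the clipped part.}
Let $b_t=\av|\bm y_t|$, so that $s_t-b_t=a_t+d_t$. The identity $|x|=-x+2x_+$, applied to $|\bm y_t|-s_t$, gives
\begin{equation}\label{eq:l1}
\av|\bm e_t|=a_t+d_t+2m_t .
\end{equation}
We also have $\av|\bm e_t|\le b_t+s_t\le3s_t$. Since $\bm y_t=\bm e_{t-1}+\bm p_t$, we can write $b_t=\av|\bm e_{t-1}|+\theta_t$ with $|\theta_t|\le\av|\bm p_t|$, and thus $\nm{\theta}\le P$. It follows that $w_t=2m_{t-1}+\theta_t+d_t+d_{t-1}$, so
\begin{equation}\label{eq:w}
\nm{w}\le2\nm{m}+P+4\eps S .
\end{equation}
Using $b_t^2\ge(\av|\bm e_{t-1}|)^2-6s_{t-1}|\theta_t|$ and \eqref{eq:l1}, we obtain
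\begin{equation}\label{eq:lower}
\sum_t\big[b_t^2-(a_t+d_t)^2\big]\ge4\nm{m}^2+4A^2-8\eps S\nm{m}-6SP .
\end{equation}
For an upper bound on the same sum, expand
\[
\av(\bm e_t^2)=\av(\bm y_t^2)-2s_tb_t+s_t^2=\av(\bm y_t^2)-b_t^2+(a_t+d_t)^2 .
\]
Here $\av(\bm y_t^2)\le\av(\bm e_{t-1}^2)+2\av(\bm y_t\bm p_t)$, because $\bm e_{t-1}=\bm y_t-\bm p_t$. Summing over $t$ and using \eqref{eq:ye} gives
\begin{equation}\label{eq:upper}
\sum_t\big[b_t^2-(a_t+d_t)^2\big]\le2\nm{\bm y}P\le4SP+2\sqrt KAP .
\end{equation}
Combine \eqref{eq:lower} and \eqref{eq:upper} and complete the squares:
\[
\big(2\nm{m}-2\eps S\big)^2+\Big(2A-\frac{\sqrt KP}{2}\Big)^2
\le\frac{KP^2}{4}+10SP+4\eps^2S^2
\le\Big(\frac{\sqrt KP}{2}+\frac{10S}{\sqrt K}+2\eps S\Big)^2 .
\]
Put $R=P+(10/\sqrt K+8\eps)S$. Together with \eqref{eq:w}, the last display yields
\begin{equation}\label{eq:wA}
\nm{w}\le\tfrac12\sqrt KP+R,\qquad 2A\le\sqrt KP+R .
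\end{equation}

\medskip\noindent\emph{Step 4: closing the estimates.}
By the definition of $w$, \eqref{eq:a} and \eqref{eq:wA},
\[
S\le2\nm{a}+\nm{w}\le\big(1+\sqrt{N/K}\big)\big(\sqrt KP+R\big).
\]
Insert this and $P\le(\sqrt KP+R)/\sqrt K$ into the definition of $R$:
\[
R\le\Big(\frac{11}{\sqrt K}+\frac{10\sqrt N}{K}+8\eps+8\eps\sqrt{\frac NK}\Big)\big(\sqrt KP+R\big).
\]
The first factor is at most $0.011+0.01+0.04+0.008<1/13$. Hence $R\le\sqrt KP/12$, and
\[
\nm{w}\le\tfrac7{12}\sqrt KP,\qquad A\le\tfrac{13}{24}\sqrt KP,\qquad S\le\tfrac{13}{12}\big(\sqrt K+\sqrt N\big)P\le\tfrac1{400}KP .
\]
Now \eqref{eq:work} gives $\sum_t\av(\bm z_t\bm p_t)\ge(1-\frac{49}{64})P^2\ge P^2/5$, and \eqref{eq:ye} gives $\nm{\bm e}\le KP$. Finally, $\|\bm\delta_t\|\le\|\bm v_t\|\le\|\bm v_t\|_1\le2Ns_t$ and $K\lesssim N$, so $\nm{\bm\delta}\le2\sqrt NS\lesssim NP$. Undoing the normalization by $N$ proves the three claims.
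\end{proof}

\section*{Proof of Theorem~\ref{thm:stable}}
\begin{proof}
By \eqref{eq:lin}, it suffices to prove
\begin{equation}\label{eq:goal}
\|\Delta\|_{[T]}\lesssim\begin{cases}N(1+\eta N)\|Z^\circ\|_{[T]}&\text{(\DS)},\\ N\gamma\|G\|_{[T]}&\text{(CHOCO-SGD)}.\end{cases}
\end{equation}
If $\eps>1/200$, then $\eta\le4\cdot10^{-4}/N$, while \eqref{eq:alpha} gives $1-\alpha\ge3/(8N)$. In this case \eqref{eq:goal} follows from \eqref{eq:small}.

Let $\eps\le1/200$. The choice of $c_0$ ensures $\eta\le1/(40K)$. Apply Lemma~\ref{lem:key} to each worker, with its inputs from time $T$ onward replaced by zero. This changes nothing before time $T$. Collect the resulting vectors in matrices $P_t,E_t$, and put $p=\|P\|_{[\infty]}$. Then
\[
\frac{p^2}{5}\le\sum_{t<T}\ip{Z_t}{P_t},\qquad\|E\|_{[T]}\le Kp,\qquad\|\Delta\|_{[T]}\lesssim Np .
\]
Also $\sum_{l<t}Q_l=\sum_{l<t}P_l-E_{t-1}$ for $t\le T$.

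For CHOCO-SGD, \eqref{eq:loop} becomes $Z_t=-\gamma G_t+E_{t-1}M-\sum_{l<t}P_lM$. By \eqref{eq:net},
\[
\frac{p^2}{5}\le\gamma\|G\|_{[T]}\,p+(2\eta K+\eta)p^2\le\gamma\|G\|_{[T]}\,p+\frac{p^2}{10}.
\]
Thus $p\le10\gamma\|G\|_{[T]}$, which proves \eqref{eq:goal}.

For \DS, let $u=\|Z^\circ\|_{[T]}$ and $P'=P-Z^\circ$. By \eqref{eq:loop}, $D_t=E_{t-1}M-\sum_{l<t}P'_lM$. Split
\[
\ip{Z_t}{P_t}=\ip{Z^\circ_t}{P_t}+\ip{D_t}{Z_t^\circ}+\ip{D_t}{P'_t}.
\]
Sum over $t<T$, using \eqref{eq:lin} for the second term and \eqref{eq:net} for the third:
\[
\frac{p^2}{5}\le up+4\eta\|\Delta\|_{[T]}\,u+2\eta Kp(p+u)+\eta(p+u)^2 .
\]
Since $2\eta K+\eta\le1/10$ and $\|\Delta\|_{[T]}\lesssim Np$, we get $p^2\lesssim(1+\eta N)up+u^2$. Hence $p\lesssim(1+\eta N)u$, which proves \eqref{eq:goal}.

Stability follows because $X^\circ$ is bounded when $G$ has finitely many nonzero terms.
\end{proof}

\section*{Proof of Corollary~\ref{cor:rate}}
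\begin{proof}
Put $\mathcal G=\frac1T\sum_{t<T}\E\|\nabla f(\overline{\bm x}_t)\|^2$ and $\mathcal X=\frac1{nT}\E\|X\Pi\|_{[T]}^2$. Both are finite, since each update grows at most linearly in the state and the noise. Write $G_t=H_t+\Xi_t$, where $H_t$ has columns $\nabla f_i(\bm x_t^{(i)})$ and $\Xi_t$ is a martingale difference sequence.

The mean model obeys $\overline{\bm x}_{t+1}=\overline{\bm x}_t-\gamma G_t\bm1/n$. Smoothness, $\gamma L\le1$ and the identity $2\ip{\bm a}{\bm b}=\|\bm a\|^2+\|\bm b\|^2-\|\bm a-\bm b\|^2$ give
\[
\E f(\overline{\bm x}_{t+1})\le\E f(\overline{\bm x}_t)-\frac\gamma2\E\|\nabla f(\overline{\bm x}_t)\|^2+\frac{\gamma L^2}{2n}\E\|X_t\Pi\|^2+\frac{L\gamma^2\sigma^2}{2n}.
\]
Summing over $t$ gives
\begin{equation}\label{eq:descent}
\mathcal G\le\frac{2F}{\gamma T}+\frac{L\gamma\sigma^2}{n}+L^2\mathcal X .
\end{equation}

We have $X_t^\circ\Pi=-\gamma\sum_{l<t}G_l(I-M)^{t-l}\Pi$, and $(I-M)^j\Pi$ has spectral norm at most $(1-\eta\rho)^j$. Use Young's inequality for $H$ and orthogonality of martingale differences for $\Xi$:
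\[
\E\|X^\circ\Pi\|_{[T]}^2\le\frac{2\gamma^2}{(\eta\rho)^2}\E\|H\|_{[T]}^2+\frac{2\gamma^2n\sigma^2T}{\eta\rho}.
\]
Theorem~\ref{thm:stable} holds on every sample path, so $\E\|X-X^\circ\|_{[T]}^2\lesssim N^2\gamma^2(\E\|H\|_{[T]}^2+n\sigma^2T)$. Assumption~\ref{ass} gives $\frac1{nT}\E\|H\|_{[T]}^2\le3(L^2\mathcal X+\zeta^2+\mathcal G)$. Since $N+1/(\eta\rho)\asymp\tau$, these bounds combine to
\[
\mathcal X\lesssim\gamma^2\tau^2(L^2\mathcal X+\mathcal G)+\gamma^2\nu^2 .
\]
For $\gamma L\tau\le1/C_0$ and $C_0$ large, this implies $L^2\mathcal X\le\mathcal G/2+O(L^2\gamma^2\nu^2)$. Then \eqref{eq:descent} gives $\mathcal G\lesssim F/(\gamma T)+L\gamma\sigma^2/n+L^2\gamma^2\nu^2$. Substituting $\gamma$ completes the proof.
\end{proof}

\section*{Proof of Theorem~\ref{thm:topk}}
Both counterexamples use gradients $G_t=\bm g_t\bm\chi^\top$, and in both $C[-\bm v]=-C[\bm v]$ at every vector that occurs. Then every matrix in the algorithm is a vector times $\bm\chi^\top$. We write $X_t=\bm x_t\bm\chi^\top$, $Z_t=\bm z_t\bm\chi^\top$, and so on. Since $\lambda\ne1$, we have $\bm\chi\perp\bm1$ and $X_t\Pi=X_t$. After the gradients stop, both algorithms follow
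\begin{equation}\label{eq:auto}
\bm q_t=C[\bm v_t],\qquad\bm z_{t+1}=\bm z_t-\mu\bm q_t,\qquad\bm v_{t+1}=\bm v_t-\bm q_t+\bm z_{t+1}.
\end{equation}
The model is then $\bm x_t=\bm z_t$ for \DS, and $\bm x_t=\bm v_t-\bm z_t/\mu$ for CHOCO-SGD.

\begin{proof}
Let $m=\lfloor2/\mu\rfloor+1$. Then $mk\le N$ and $2<\mu m\le3$. Define $\beta>1$ by $\beta^m=\mu m-1\le2$. Split the first $mk$ coordinates into blocks $j=0,\dots,m-1$ of size $k$, and keep all other coordinates zero.

We define an orbit $(\bm v^*_t,\bm z^*_t)$ on which Top-$k$ serves the blocks in turn. For a block $j$, write the time as $t=j+(l-1)m+i$ with $l\in\mathbb Z$ and $1\le i\le m$. On this block set
\[
\bm z_t^*=\frac{(-1)^l\beta^{\,j+lm}}{m},\qquad\bm v_t^*=i\,\bm z_t^* .
\]
The block with $i=m$ has $|\bm v_t^*|=\beta^t$. Any other block has $\theta:=i/m<1$ and
\[
|\bm v_t^*|=\theta(\beta^m)^{1-\theta}\beta^t\le\theta e^{1-\theta}\beta^t<\beta^t .
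\]
So Top-$k$ selects exactly the block with $i=m$. The update \eqref{eq:auto} multiplies $\bm z$ on that block by $1-\mu m=-\beta^m$ and resets $i$ to $1$. On the other blocks it keeps $\bm z$ and increases $i$ by one. Hence the orbit solves \eqref{eq:auto}.

It remains to reach the orbit from zero. At any step, $\bm g_t$ can be chosen to give $\bm z_t$, and hence $\bm v_t$, any desired value. For \DS, arrange $\bm v_0=\bm v_0^*$ and $\bm z_1=\bm z_1^*$, and stop the gradients. For CHOCO-SGD, note that $k$-sparse vectors are sent exactly. So the first $m$ steps can achieve $\sum_{l<m}\bm q_l=-\bm z_m^*/\mu$. Then arrange $\bm v_m=\bm v_m^*$ and stop the gradients. By \eqref{eq:loop}, each algorithm follows the orbit afterwards.

On the block selected at time $t$, the entries of $\bm x_t$ have magnitude $\beta^t/m$ for \DS, and $(1-\frac1{\mu m})\beta^t$ for CHOCO-SGD. Both grow exponentially.
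\end{proof}

\section*{Proof of Theorem~\ref{thm:sign}}
One coordinate oscillates. We round the scale down while it moves outward and up while it moves inward.

\begin{proof}
Let $\kappa>0$ be a sufficiently small universal constant. Constants in $O(\cdot)$ do not depend on $\kappa$. Put $c_1=\kappa^2$, $C_1=1/(2\kappa^4)$, $\beta=\kappa\eps$ and $\omega=\sqrt{2\mu/N}$. The hypotheses give
\begin{equation}\label{eq:hier}
\beta\le\kappa,\qquad\mu\le\kappa\beta,\qquad\frac1N\le\kappa\beta\omega,\qquad\omega\le\kappa\beta .
\end{equation}
The last inequality follows from $\omega^2=2\mu/N\le2\mu\kappa\beta\omega$.

\medskip\noindent\emph{Step 1: the orbit and the compressor.}
Choose $\bm g_0$ so that $\bm v_0=(1,0,\dots,0)$, and let all later gradients vanish. Then \eqref{eq:auto} holds for $t\ge0$, with $\bm z_0=\bm v_0$ for \DS{} and with $\bm z_0$ read as $0$ for CHOCO-SGD. Along the orbit we take $\sgn(0)=1$, so coordinates $2,\dots,N$ stay equal to each other. Define
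\[
u_t=\frac{v_{t,1}}{N},\qquad w_t=\frac{z_{t,1}}{\omega N},\qquad b_t=|v_{t,2}|,\qquad r_t=\sqrt{u_t^2+w_t^2},\qquad R_t=\max_{l\le t}r_l .
\]
The exact scale is $\ell_t=|u_t|+(1-1/N)b_t$. We send $\bm q_t=s_t\sgn(\bm v_t)$ with
\[
s_t=(1+\beta_t)\ell_t,\qquad|\beta_t|\in[\beta/2,\beta],\qquad\beta_tu_tw_t\le0 .
\]
We have $\bm v_{t+1}=\bm v_t+\bm z_t-(1+\mu)s_t\sgn(\bm v_t)$, which is injective in $\beta_t$ when $\bm v_t\ne0$. So we can choose $\beta_t$ with $\bm v_{t+1}\notin\{0,\pm\bm v_0,\dots,\pm\bm v_t\}$. Set $C[\pm\bm v_t]=\pm\bm q_t$, and let $C$ be the exact scaled sign elsewhere. This defines a deterministic $C\in\mathcal S_\eps$.

In the new variables, the first coordinate of \eqref{eq:auto} is
\begin{equation}\label{eq:uw}
w_{t+1}=w_t-\frac\omega2s_t\sgn(u_t),\qquad u_{t+1}=u_t+\omega w_{t+1}-\frac{s_t}{N}\sgn(u_t).
\end{equation}

\medskip\noindent\emph{Step 2: the other coordinates follow the first.}
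Coordinate $2$ receives no gradient, and $|\delta_{t,2}|=|s_t-b_t|$. By \eqref{eq:kernel}, $|z_{t+1,2}|\le2\mu\max_{l\le t}|s_l-b_l|$. Therefore
\begin{equation}\label{eq:bulk}
\big|b_{t+1}-|s_t-b_t|\big|\le2\mu\max_{l\le t}|s_l-b_l|,\qquad s_t-b_t=|u_t|+\beta_t\ell_t-\frac{b_t}{N}.
\end{equation}
If $b_l\le2R_l$ for all $l\le t$, then $b_{t+1}\le(1+2\mu)(1+3\beta+2/N)R_t\le2R_t$. Since $b_0=0$, induction gives $b_t\le2R_t$ and $s_t\le4R_t$ for all $t$. By \eqref{eq:uw} and \eqref{eq:hier}, the point $(u_t,w_t)$ then moves by $O(\omega R_t)$ per step.

A first use of \eqref{eq:bulk} shows that $b_t=|u_t|+O(\beta R_t)$ for $t\ge1$, and so $\ell_t=2|u_t|+O(\beta R_t)$. Substituting this back into \eqref{eq:bulk} and using \eqref{eq:hier}, we get for $t\ge2$
\[
b_t=(1+2\beta_{t-1})|u_t|+O(\kappa\beta R_t),\qquad s_t=2(1+\beta_t+\beta_{t-1})|u_t|+O(\kappa\beta R_t).
\]
Thus \eqref{eq:uw} becomes
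\begin{equation}\label{eq:rot}
\begin{aligned}
u_{t+1}&=u_t+\omega w_t+O(\kappa\beta\omega R_t),\\
w_{t+1}&=w_t-\omega(1+\beta_t+\beta_{t-1})u_t+O(\kappa\beta\omega R_t).
\end{aligned}
\end{equation}

\medskip\noindent\emph{Step 3: growth.}
Squaring \eqref{eq:rot} and adding gives
\[
r_{t+1}^2=r_t^2-2\omega(\beta_t+\beta_{t-1})u_tw_t+O(\kappa\beta\omega R_t^2).
\]
By construction, $-\beta_tu_tw_t\ge\frac\beta2|u_tw_t|$. Also $-\beta_{t-1}u_tw_t\ge-\beta|u_tw_t-u_{t-1}w_{t-1}|\ge-O(\beta\omega R_t^2)$. Hence
\begin{equation}\label{eq:gain}
r_{t+1}^2\ge r_t^2+\beta\omega|u_tw_t|-O(\kappa\beta\omega R_t^2)\qquad(t\ge2).
\end{equation}

Call $t_0\ge2$ \emph{good} if $R_{t_0}\le2r_{t_0}$. The time $2$ is good and $r_2>0$, because the first two steps change $r$ by a factor $1+O(\omega)$. Let $t_0$ be good and put $J=\lceil2\pi/\omega\rceil$. Since $R_{t+1}\le(1+O(\omega))R_t$, we have $R_t=O(r_{t_0})$ for $t_0\le t\le t_0+J$. Each step \eqref{eq:rot} is a rotation by the angle $\omega$ plus an error $O(\beta\omega R_t)$. So throughout this window, $(u_t,w_t)$ stays within $O(\beta r_{t_0})$ of the exact rotation of $(u_{t_0},w_{t_0})$. A Riemann sum gives
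\[
\sum_{t=t_0}^{t_0+J-1}\omega|u_tw_t|=r_{t_0}^2\Big(\int_0^{2\pi}|\sin\phi\cos\phi|\,d\phi+O(\kappa)\Big)=(2+O(\kappa))\,r_{t_0}^2 .
\]
Summing \eqref{eq:gain} now yields $r_{t_0+J}^2\ge(1+\beta)r_{t_0}^2$ for small $\kappa$. Moreover,
\[
R_{t_0+J}\le\max\{R_{t_0},(1+O(\beta))r_{t_0}\}\le2r_{t_0+J},
\]
so $t_0+J$ is good. By induction, $r_{2+lJ}^2\ge(1+\beta)^lr_2^2$ for all $l\ge0$.

For either algorithm, $x_{t,1}$ is a fixed nonzero linear function of $(u_t,w_t)$ when $t\ge1$. The point $(u_t,w_t)$ closely follows a full circle in each window. So the maximum of $|x_{t,1}|$ over a window is at least a fixed positive multiple of $r_{t_0}$, and it grows exponentially.
\end{proof}

\section*{Proof of Corollary~\ref{cor:limit}}
\begin{proof}
For Top-$k$, $1-\alpha\ge k/(2N)$, so \eqref{eq:small} gives $\eta^*\ge k/(16N)$. Theorem~\ref{thm:topk} on two workers, together with $\eta^*\le1/2$, gives $\eta^*\le2/\lfloor N/k\rfloor\le4k/N$.

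The lower bounds on $\eta^*(\mathcal S_\eps)$ and $\eta^*(\mathcal S_0)$ follow from Theorem~\ref{thm:stable}, since $\sqrt N\le\eps^2N$ when $\eps\ge N^{-1/4}$. If $\eps^3N\ge C_1/c_1$, then Theorem~\ref{thm:sign} on two workers gives $\eta^*(\mathcal S_\eps)\le C_1/(\eps^2N)$. Otherwise $N^{1/4}\le\eps^3N<C_1/c_1$. Then $N$ is bounded by a universal constant, and $\eta^*\le1/2\lesssim1/(\eps^2N)$.
\end{proof}

\end{document}
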